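# Robust Features in Directions of Small Variance: The Conditional KLS Inequality Fails Polynomially

Claude

*Autonomous unpublished manuscript*

## Abstract

Adversarial examples are often attributed to the directions in which the data have small variance. For Gaussian data this holds for every classifier: predictions that rely on these directions can be changed by perturbations comparable to their standard deviation. The recent proof of the Kannan–Lovász–Simonovits (KLS) conjecture suggests that the same should hold for all log-concave data. In this work, we show that it does not, and we bound how badly it can fail. Specifically, we find that: 1. There are a convex body in $\mathbb R^d$ and a classifier whose prediction is independent of all directions of large variance, yet is robust at $d^{c}$ times the standard deviation of the remaining directions. Consequently, almost all sections of an isotropic convex body parallel to a fixed subspace can have a polynomially large Poincaré constant. 2. For log-concave data, the worst-case loss is $d^{o(1)}$ if and only if the ratio between the large and the small variances is $d^{o(1)}$. 3. With $n$ directions of small variance, the loss is at most of order $n^{1/4}$ for log-concave data, whereas a quadratic generator attains the trivial bound $n^{1/2}$.

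## 1 Introduction

Accurate classifiers can be fooled by small perturbations (Szegedy et al. (2013)). A common explanation is that the data concentrate near a manifold, and that attacks exploit the directions in which the data barely vary (Tanay and Griffin (2016); Stutz et al. (2019)).

The study *Disentangling Adversarial Robustness in Directions of the Data Manifold*, cited below as DAR, makes this precise for Gaussian data, a linear generator and the log-likelihood loss. It finds that regular attacks use directions of small variance and generative attacks use directions of large variance. It proposes to design defenses from the eigenvectors of the dataset, and it leaves nonlinear models open.

Behind this proposal is a question about the data alone: **can a robust classifier make use of directions whose standard deviation is far below the attack radius?** If it cannot, then the covariance matrix tells us which directions to discard, whatever the architecture.

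Log-concave distributions are the natural class in which to expect that it cannot. By the KLS theorem, their isoperimetry is determined by their covariance up to a universal constant. However, an attack in the directions of small variance moves inside a *section* of the distribution. So we need the KLS bound for a typical section, in terms of the covariance of the whole distribution. We call this the conditional KLS inequality.

**Contributions:** We study this question for arbitrary classifiers and prove that:

- The conditional KLS inequality fails by a power of the dimension. Directions of small variance can carry a robust feature even for uniform data on a convex body (Theorem 5 and Corollary 6).
- A polynomial failure is possible exactly when the spectrum is polynomially ill-conditioned (Theorem 4 and Corollary 7).
- For all log-concave data, directions can be discarded once the sum of their *squared* variances is small (Theorem 3). For nonlinear generators, the sum of the variances is needed (Proposition 2).

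We do not determine the optimal exponent for log-concave data. It is positive and at most $1/4$.

## 2 RELATED WORK

**Directions of small variance** Ilyas et al. (2019), DAR and Xiao et al. (2022) relate vulnerability to small eigenvalues in Gaussian models. Bhagoji et al. (2017) use principal components as a defense. Prach and Lampert (2024) observe that the last principal components of CIFAR-10 do not support robust classification.

**Concentration of measure** Gilmer et al. (2018), Fawzi et al. (2018) and Mahloujifar et al. (2019) derive the vulnerability of all classifiers from isoperimetry. Such bounds work at the scale of the largest variance and do not separate directions.

**Log-concave distributions** The conjecture of Kannan et al. (1995) was proved in 2026 by Bizeul, Klartag and Lehec and by Song and Zhang. Letwin (2026) had settled the case of quadratic forms, which suffices for Theorem 3. That theorem applies to sections the link between thin shells and isoperimetry found by Bobkov (2007). Theorem 4 adapts stochastic localization (Eldan (2013); Lee and Vempala (2017)) with the trace potentials of Chen (2021).

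**Conditional Poincaré inequalities** These inequalities underlie gradient-based dimension reduction. Parente et al. (2020) show that the conditional constants can be unbounded for exponential variables. Products of exponentials also make the conditional covariance typically grow, but only by powers of $\log d$. As far as we know, no polynomial example was known. Our construction uses a random matrix model, whose spectrum we control by the standard logarithmic energy argument (Ben Arous and Guionnet (1997); Maïda and Maurel-Segala (2014)).

## 3 PROBLEM DESCRIPTION

**Directions of the data:** Let $x\in\mathbb R^d$ be centered, with covariance $\Sigma$ and eigenvalues $\lambda_1\ge\dots\ge\lambda_d>0$. Fix $1\le q<d$. In an eigenbasis, write $x=(u,v)$, where $u$ holds the first $q$ principal components. Put $\kappa=\lambda_1/\lambda_{q+1}$.

**Vulnerability:** A classifier is a Borel map $f:\mathbb R^d\to\{-1,1\}$. Define
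$$\mathrm{Adv}_\varepsilon(f)=\mathbb P\big(f(x+\Delta)\ne f(x)\text{ for some }|\Delta|\le\varepsilon\big).$$
The event is analytic, hence universally measurable. We write $\mathrm{Adv}^\perp_\varepsilon(f)$ when $\Delta$ may change only $v$. Thus $\mathrm{Adv}^\perp_\varepsilon\le\mathrm{Adv}_\varepsilon$.

**Reliance on directions of small variance:** Define
$$\mathrm{Rel}(f)=\min_g\mathbb P\big(f(x)\ne g(u)\big)\in[0,1/2].$$
It equals $1/2$ exactly when $f(x)$ is a fair sign independent of $u$. We ask how large $\varepsilon$ must be to force $\mathrm{Rel}(f)\le\mathrm{Adv}_\varepsilon(f)+o(1)$ for every $f$.

Throughout, $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ the operator norm and $\|\cdot\|_F$ the Frobenius norm. The letters $c,C$ denote positive universal constants.

## 4 THEORETICAL ANALYSIS

All proofs are in appendix A.

### 4.1 THEORETICAL MODEL SETUP

**Log-concave data** A distribution is log-concave if its density is $e^{-V}$ with $V:\mathbb R^d\to\mathbb R\cup\{\infty\}$ convex. It is isotropic if it is centered with covariance $I$. The **KLS theorem** (Bizeul et al. (2026)) gives a universal $C_0$ such that
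$$\mathrm{Var}_\mu(\varphi)\le C_0\,\|\mathrm{Cov}(\mu)\|\;\mathbb E_\mu|\nabla\varphi|^2\tag{1}$$
for every log-concave $\mu$ and every locally Lipschitz $\varphi$. We use it for Theorems 3 and 4. Theorem 5 does not depend on it.

Inequality (1) already settles generative attacks with the linear generator $\Sigma^{1/2}$. It implies exponential concentration for $\Sigma^{-1/2}x$. Hence perturbations $\Sigma^{1/2}\Delta z$ with $|\Delta z|\le t$ change the less frequent prediction everywhere except on a set of probability $Ce^{-ct}$. The difficulty lies in regular attacks.

### 4.2 LINEAR AND NONLINEAR GENERATORS

We start with two standard bounds.

**Proposition 1** (Baselines). *For Gaussian data and every $f$,*
$$\mathrm{Rel}(f)\le\mathrm{Adv}^\perp_\varepsilon(f)+e^{-\varepsilon^2/(2\lambda_{q+1})}.$$
*For arbitrary data, the same holds with the last term replaced by $\varepsilon^{-2}\sum_{i>q}\lambda_i$.*

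Consider the covariance $\mathrm{diag}(\kappa I_q,I_n)$, which has the probabilistic PCA form used in DAR. The two bounds require radii of order $1$ and $\sqrt n$. A simple nonlinear generator needs the larger one.

**Proposition 2** (Quadratic generator). *Let $z\sim\mathcal N(0,I_n)$, $\kappa\ge1$ and $x=G(z)=\big(\sqrt{\kappa/2}\,(zz^T-I),\,z\big)$, where symmetric matrices carry the Frobenius norm. Then $\Sigma=\mathrm{diag}(\kappa I_q,I_n)$ with $q=n(n+1)/2$. Some classifier has $\mathrm{Rel}(f)=1/2$ and $\mathrm{Adv}_\varepsilon(f)\le C(1+\varepsilon)/\sqrt n$ for all $\varepsilon>0$.*

### 4.3 VULNERABILITY ANALYSIS

Log-concavity improves on the second baseline in two ways.

**Theorem 3** (Arbitrary spectrum). *For log-concave data and every $f$,*
$$\mathrm{Rel}(f)\le\mathrm{Adv}^\perp_\varepsilon(f)+\frac C{\varepsilon^4}\sum_{i>q}\lambda_i^2.$$

For example, suppose $\lambda_i\le1/i$. Then every classifier agrees with a function of $O(1+1/(\delta\varepsilon^4))$ principal components, up to probability $\mathrm{Adv}_\varepsilon(f)+\delta$. This number does not depend on $d$, although the discarded variance may be unbounded.

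**Theorem 4** (Well-conditioned spectrum). *For log-concave data with $d\ge3$ and every $f$,*
$$\mathrm{Rel}(f)\le\mathrm{Adv}_\varepsilon(f)+\frac{\lambda_{q+1}}{\varepsilon^2}\exp\Big(C\sqrt{\log d\cdot\log(2\kappa\log d)}\Big).$$

When $\kappa=d^{o(1)}$, this recovers the Gaussian radius up to a factor $d^{o(1)}$.

### 4.4 ROBUST FEATURE ANALYSIS

Our main result shows that the dependence on $\kappa$ cannot be removed.

**Theorem 5** (Main result: robust features of small variance). *There are universal $c,C,k_0>0$ with the following property. Suppose $k=\min(\kappa,q,d-q)\ge k_0$. Then there are a centered convex body in $\mathbb R^d$, symmetric under $v\mapsto-v$, and a classifier $f(u,v)=\mathrm{sgn}\langle\theta(u),v\rangle$ with $\theta(u)\neq0$, such that under the uniform distribution on the body,*
$$\Sigma=\mathrm{diag}(\kappa I_q,I_{d-q}),\qquad \mathrm{Rel}(f)=\tfrac12,\qquad \mathrm{Adv}_{k^c}(f)\le Ck^{-c}.$$

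Take $f(x)$ as the label. The task can then be solved with vanishing robust error at radius $k^c$, against attacks in all directions. Yet discarding the directions of standard deviation $1$ reduces every classifier to guessing.

**Corollary 6** (Failure of conditional KLS). *For all large $d$, there is an isotropic vector $(u,v)$, uniform on a convex body in $\mathbb R^d$, such that*
$$\mathbb P\big(\|\mathrm{Cov}(v\mid u)\|\ge d^{c}\big)\ge1-Cd^{-c}.$$

Testing on linear functions shows that these sections have Poincaré constant at least $d^c$. By (1), the body itself has Poincaré constant at most $C_0$.

**Corollary 7** (Dichotomy). *Let $\varepsilon_*(d,\kappa)$ be the supremum of $\varepsilon/\sqrt{\lambda_{q+1}}$ over all $q$, all log-concave data in $\mathbb R^d$ with $\lambda_1/\lambda_{q+1}\le\kappa$, and all $f,\varepsilon$ with $\mathrm{Rel}(f)\ge\mathrm{Adv}_\varepsilon(f)+1/4$. For any sequence $\kappa_d\ge1$, we have $\varepsilon_*(d,\kappa_d)\le d^{o(1)}$ if and only if $\kappa_d=d^{o(1)}$.*

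**Idea of the construction** The directions of large variance hold a random symmetric $n\times n$ matrix $M$ with about $nt^{2/3}$ eigenvalues below $t$. The directions of small variance hold a Gaussian vector with covariance close to $M^{-\alpha}$. This vector is long along the bottom eigenvectors of $M$. Those eigenvectors are uniformly oriented, so the overall covariance does not reveal them.

The Gaussian potential is not convex in $M$. At each scale $t$, its negative curvature is proportional to $\alpha$ times the number of eigenvalues at that scale. We choose the law of $M$ so that its own potential has positive curvature proportional to the same number. One small constant $\alpha$ then works at all scales at once, which gives polynomial growth.

## 5 CONCLUSION

For log-concave data with a well-conditioned spectrum, directions of small variance are non-robust for every classifier, almost as in the Gaussian model. When the variances are polynomially separated, this can fail even on a convex body. The directions of large variance can then determine where a robust feature lies among the remaining directions, while revealing nothing about its sign.

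**Future works** Our exponent $c$ is small and not optimized, and the optimal one is open. For bounded $\kappa$, it is open whether the loss in Theorem 4 can be made polylogarithmic. We also do not know whether natural images contain features of this kind.

## REFERENCES

- *Disentangling Adversarial Robustness in Directions of the Data Manifold* (DAR). Manuscript.
- G. Ben Arous and A. Guionnet. Large deviations for Wigner's law and Voiculescu's non-commutative entropy. *PTRF*, 1997.
- A. Bhagoji, D. Cullina, C. Sitawarin and P. Mittal. Enhancing robustness of machine learning systems via data transformations. arXiv:1704.02654, 2017.
- P. Bizeul, B. Klartag and J. Lehec. Presenting a proof of the Kannan–Lovász–Simonovits conjecture. arXiv:2610.05474, 2026.
- S. Bobkov. On isoperimetric constants for log-concave probability distributions. *GAFA Seminar Notes*, 2007.
- Y. Chen. An almost constant lower bound of the isoperimetric coefficient in the KLS conjecture. *GAFA*, 2021.
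- R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *GAFA*, 2013.
- A. Fawzi, H. Fawzi and O. Fawzi. Adversarial vulnerability for any classifier. *NeurIPS*, 2018.
- J. Gilmer et al. Adversarial spheres. arXiv:1801.02774, 2018.
- A. Ilyas et al. Adversarial examples are not bugs, they are features. *NeurIPS*, 2019.
- R. Kannan, L. Lovász and M. Simonovits. Isoperimetric problems for convex bodies and a localization lemma. *Discrete Comput. Geom.*, 1995.
- Y. T. Lee and S. Vempala. Eldan's stochastic localization and the KLS hyperplane conjecture. *FOCS*, 2017.
- B. Letwin. The KLS constant is $O(\log^{1/4}n)$. arXiv:2607.24164, 2026.
- S. Mahloujifar, D. Diochnos and M. Mahmoody. The curse of concentration in robust learning. *AAAI*, 2019.
- M. Maïda and É. Maurel-Segala. Free transport-entropy inequalities for non-convex potentials and application to concentration for random matrices. *PTRF*, 2014.
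- M. T. Parente, J. Wallin and B. Wohlmuth. Generalized bounds for active subspaces. *Electron. J. Stat.*, 2020.
- B. Prach and C. Lampert. Intriguing properties of robust classification. arXiv:2412.04245, 2024.
- D. Stutz, M. Hein and B. Schiele. Disentangling adversarial robustness and generalization. *CVPR*, 2019.
- C. Szegedy et al. Intriguing properties of neural networks. arXiv:1312.6199, 2013.
- T. Tanay and L. Griffin. A boundary tilting perspective on the phenomenon of adversarial examples. arXiv:1608.07690, 2016.
- J. Xiao, L. Yang, Y. Fan, J. Wang and Z.-Q. Luo. Understanding adversarial robustness against on-manifold adversarial examples. arXiv:2210.00430, 2022.

## OVERVIEW

Appendix A.1 proves the two propositions, and A.2 proves the upper bounds. Appendix A.3 proves the main result and can be read on its own. The corollaries are derived in A.4.

## A PROOF OF THE THEOREMS

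### A.1 LINEAR AND NONLINEAR GENERATORS

Let $\mu_u$ be the law of $v$ given $u$. Let $S_u$ be the set where $f(u,\cdot)$ takes its more likely value, so $\mu_u(S_u)\ge1/2$. Let $T_u$ be the set of $v$ with $|v-v'|>\varepsilon$ for all $v'\in S_u$. Points outside $S_u\cup T_u$ can be attacked by changing $v$. Hence
$$\mathrm{Rel}(f)=\mathbb E\,\mu_u(S_u^c)\le\mathrm{Adv}^\perp_\varepsilon(f)+\mathbb E\,\mu_u(T_u).\tag{2}$$

**Proof of Proposition 1.** For Gaussian data, $\mu_u$ is Gaussian with covariance at most $\lambda_{q+1}I$. Gaussian isoperimetry gives $\mu_u(T_u)\le e^{-\varepsilon^2/(2\lambda_{q+1})}$, and we apply (2). For arbitrary data, take $g(u)=f(u,0)$. If $f(x)\ne g(u)$, then either $|v|>\varepsilon$ or $x$ can be attacked by changing $v$. Markov's inequality finishes the proof. $\square$

**Proof of Proposition 2.** For symmetric $H$ we have $\mathrm{Var}(z^THz)=2\|H\|_F^2$, and odd moments of $z$ vanish. This gives $\Sigma$.

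Let $f$ output the sign of the nearer of the two sets $G(\{\pm z_1\ge0\})$. Then $f(G(z))=\mathrm{sgn}\,z_1$ almost surely. Since $u$ is even in $z$, we get $\mathrm{Rel}(f)=1/2$.

Suppose $z_1z_1'\le0$, and put $a=z-z'$ and $b=z+z'$. Since $zz^T-z'z'^T=(ab^T+ba^T)/2$,
$$|G(z)-G(z')|^2\ge|a|^2\big(1+|b|^2/4\big).$$
Moreover $|a|\ge|z_1|$ and $\max(|a|,|b|)\ge|z|$. So $G(z)$ is at distance at least $|z|\min(1,|z_1|/2)$ from the opposite set. An attack requires this distance to be at most $2\varepsilon$. This has probability at most $\mathbb P(|z|\le\sqrt n/2)+C\varepsilon/\sqrt n\le C(1+\varepsilon)/\sqrt n$. $\square$

### A.2 VULNERABILITY ANALYSIS

**Proof of Theorem 3.** Let $m=\mathbb E|v|^2$. Define the shell $J=\{v:\,||v|^2-m|<\varepsilon^2/8\}$ and put $b=\mu_u(J^c)$. For $v\in S_u\cap J$ and $v'\in T_u\cap J$,
$$\Big|\frac{v+v'}2\Big|^2=\frac{|v|^2+|v'|^2}2-\frac{|v-v'|^2}4<m-\frac{\varepsilon^2}8 .$$
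So all such midpoints lie in $J^c$. Since $\mu_u$ is log-concave, the Prékopa–Leindler inequality gives $b^2\ge\mu_u(S_u\cap J)\,\mu_u(T_u\cap J)$.

If $b\le1/4$, then $\mu_u(T_u)\le b+4b^2\le2b$. Otherwise $\mu_u(T_u)\le1/2\le2b$. By Chebyshev's inequality,
$$\mathbb E\,\mu_u(T_u)\le2\,\mathbb P(v\notin J)\le128\,\varepsilon^{-4}\,\mathrm{Var}|v|^2 .$$
Applying (1) to the whitened vector gives $\mathrm{Var}|v|^2\le4C_0\sum_{i>q}\lambda_i^2$. Now use (2). $\square$

**Proof of Theorem 4.** *Step 1: observing $u$ through noise.* Let $\tilde x=\Sigma^{-1/2}x$, and let $\Pi$ be the projection onto the first $q$ coordinates. Let $\mathcal F_t$ be the filtration of $Z_t=t\Pi\tilde x+W_t$, where $W$ is an independent Brownian motion in $\mathbb R^q$.

The law of $\tilde x$ given $\mathcal F_t$ is its original law reweighted by $\exp(\langle Z_t,\Pi\tilde x\rangle-t|\Pi\tilde x|^2/2)$, so it is log-concave. Denote its expectation by $\mathbb E_t$ and its covariance by $A_t$, and put $\beta_t=\|\Pi A_t\Pi\|$. The conditional law of $\Pi\tilde x$ is $t$-strongly log-concave. The Brascamp–Lieb inequality therefore gives $\beta_t\le1/t$.

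With $\bar x=\tilde x-\mathbb E_t\tilde x$ and the innovation Brownian motion $\widetilde W$, the standard localization equation is
$$dA_t=\sum_{i\le q}H_i\,d\widetilde W_i-A_t\Pi A_t\,dt,\qquad H_i=\mathbb E_t[\bar x_i\,\bar x\bar x^T].$$

*Step 2: growth of the covariance.* Let $l_a$ be the eigenvalues of $A_t$. Let $\xi=A_t^{-1/2}\bar x$, with coordinates $\xi_a$ in the eigenbasis, and put $T_{ab}=\mathbb E_t[\xi_a\xi_b\,\xi]$. For $H=\mathbb E_t[\xi_a\,\xi\xi^T]$, Cauchy–Schwarz and (1) give
$$\|H\|_F^2=\mathbb E_t[\xi_a\,\xi^TH\xi]\le2\sqrt{C_0}\,\|H\|_F .$$
Hence $\sum_b|T_{ab}|^2\le4C_0$ for each $a$. Also $\sum_i(H_i)_{ab}^2=l_al_b|\Pi A_t^{1/2}T_{ab}|^2\le\beta_t\,l_al_b|T_{ab}|^2$. For $p\ge2$, Itô's formula bounds the drift of $\mathrm{tr}A_t^p$ by
$$\frac{p^2}2\beta_t\sum_{a,b}\max(l_a,l_b)^{p-2}\,l_al_b\,|T_{ab}|^2\le4C_0p^2\beta_t\,\mathrm{tr}A_t^p .$$
Therefore
$$\exp\Big(-4C_0p^2\int_0^t\beta_s\,ds\Big)\,\mathrm{tr}A_t^p\tag{3}$$
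is a nonnegative local supermartingale, hence a supermartingale. It starts at $d$.

Let $\zeta$ be the first time that $\|A_t\|=2$. Put $p_0=3\log_2d$ and $t_0=p_0^{-2}$. Stopping (3) at $\zeta\wedge t_0$ with $p=p_0$ gives $\mathbb P(\zeta\le t_0)\le C/d^2$. We have $\|A_\kappa\|\le\mathbb E_\kappa|\tilde x|^2$ and $\mathbb E|\tilde x|^4\le Cd^2$. By Cauchy–Schwarz, this event contributes at most $C$ to $\mathbb E\|A_\kappa\|$.

On its complement, $\int_0^\kappa\beta_s\,ds\le2t_0+\log(\kappa/t_0)\le CL$, where $L=\log(2\kappa\log d)$. So (3) gives $\mathbb E\|A_\kappa\|\le C+d^{1/p}e^{CpL}$. If $L\le\log d$, choose $p=2\sqrt{(\log d)/L}$. Otherwise use $\mathbb E\|A_\kappa\|\le d$. In both cases
$$\mathbb E\|A_\kappa\|\le e^{C\sqrt{L\log d}}.\tag{4}$$

*Step 3: the classifier.* Put $F(x)=f(x)\min\big(1,\mathrm{dist}(x,\{f=-f(x)\})/\varepsilon\big)$. This function is $2/\varepsilon$-Lipschitz, and it equals $f$ at every point that cannot be attacked. Let $g(u)=\mathrm{sgn}\,\mathbb E[F\mid u]$. If $f(x)\ne g(u)$ at such a point, then $|F-\mathbb E[F\mid u]|\ge1$. Since $W$ is independent of $x$,
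$$\mathrm{Rel}(f)-\mathrm{Adv}_\varepsilon(f)\le\mathbb E\,\mathrm{Var}(F\mid u)\le\mathbb E\,\mathrm{Var}(F\mid\mathcal F_\kappa).$$
The diagonal blocks of $\mathrm{Cov}(x\mid\mathcal F_\kappa)$ have norms at most $\lambda_1/\kappa=\lambda_{q+1}$ and $\lambda_{q+1}\|A_\kappa\|$. Its norm is at most their sum. Apply (1) conditionally on $\mathcal F_\kappa$, and then (4). $\square$

### A.3 ROBUST FEATURE ANALYSIS

In this subsection $n$ is larger than a universal constant, and
$$\tau=n^{-1/2},\qquad\alpha=\tfrac1{240},\qquad\rho=n^{\alpha/16}.$$
For a symmetric matrix $M$ we write $M+t$ for $M+tI$, and $R_t=(M+t)^{-1}$.

#### A.3.1 THE RANDOM MATRIX

On $(0,1)$ define
$$\varphi(s)=\frac{3\sqrt3}{2\pi}\Big(\frac{1-s}s\Big)^{1/3},\qquad w(s)=\int_0^1\log|s-s'|\,\varphi(s')\,ds'.$$
Here $\varphi$ is the $\mathrm{Beta}(2/3,4/3)$ density, and it lies in $L^2$. Comparing its moments with the binomial series gives $\int\varphi(s)(\zeta-s)^{-1}ds=3-3(1-1/\zeta)^{1/3}$ for complex $\zeta\notin[0,1]$. Taking real parts of the boundary values, we obtain
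$$w'(s)=3-\frac32\Big(\frac{1-s}s\Big)^{1/3},\qquad w''(s)=\frac12s^{-4/3}(1-s)^{-2/3}.$$

Let $M$ be a real symmetric $n\times n$ matrix with density proportional to $e^{-\Phi(M)}$ on $\{0\prec M\prec I\}$, where $\Phi(M)=n\,\mathrm{tr}\,w(M)$. Denote its eigenvalues by $m_1\le\dots\le m_n$.

**Lemma 8** (Curvature). *For symmetric $E$, put $Q(t)=\mathrm{tr}(R_tER_tE)$. Then*
$$D^2\Phi(M)[E,E]\ge\frac{2n}5\int_0^\infty t^{-1/3}Q(t)\,dt\qquad\text{and}\qquad D^2\Phi(M)[E,E]\ge\frac n2\|E\|_F^2 .$$

Proof: In an eigenbasis of $M$, the second derivative of a trace function is
$$D^2\Phi[E,E]=n\sum_{a,b}\frac{w'(m_a)-w'(m_b)}{m_a-m_b}E_{ab}^2 .$$
Each quotient is the average of $w''$ between $m_a$ and $m_b$. So the second bound follows from $w''\ge1/2$. For the first, we have $\int_0^\infty t^{-1/3}(s+t)^{-2}dt=\frac{2\pi}{3\sqrt3}s^{-4/3}$, and hence
$$w''(s)\ge\frac25\int_0^\infty\frac{t^{-1/3}}{(s+t)^2}\,dt .$$
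The average of $(s+t)^{-2}$ between $m_a$ and $m_b$ is $(m_a+t)^{-1}(m_b+t)^{-1}$. This is the coefficient of $E_{ab}^2$ in $Q(t)$. $\square$

**Lemma 9** (Spectrum). *With probability at least $1-e^{-n}$,*
$$\#\{a:m_a\le t\}\le4nt^{2/3}\ \text{ for all }t\ge\tau,\qquad\sum_a(m_a+\tau)^{-2}\ge\tfrac14n^{5/3}.\tag{5}$$

Proof: The unordered eigenvalues have density $e^{H/2}/Z$ on $[0,1]^n$, where
$$H=\sum_{a\ne b}\log|m_a-m_b|-2n\sum_aw(m_a)+n^2\int w\varphi .$$
Under $\varphi^{\otimes n}$, the mean of $H$ is $-n\int w\varphi\ge0$. Jensen's inequality gives $\log Z\ge-n\int\varphi\log\varphi\ge-Cn$.

Let $\sigma=\sum_a\delta_{m_a}-n\varphi\,ds$, which has total mass zero. Put $\eta=n^{-2}$ and
$$\ell(s)=\tfrac12\log(s^2+\eta^2)=\log\eta+\int_0^\infty e^{-\eta\omega}\,\frac{1-\cos\omega s}{\omega}\,d\omega .$$
Then
$$\mathcal E:=-\iint\ell(s-s')\,d\sigma(s)\,d\sigma(s')=\int_0^\infty e^{-\eta\omega}|\hat\sigma(\omega)|^2\,\frac{d\omega}\omega .$$
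We have $\ell\ge\log|\cdot|$, and $0\le\ell*\varphi-w\le\|\varphi\|_{L^2}\,\|\ell-\log|\cdot|\|_{L^2}\le C\sqrt\eta$. Expanding the double integral gives
$$H\le-\mathcal E+n\log(1/\eta)+2Cn^2\sqrt\eta\le-\mathcal E+C'n\log n .$$
Thus $\mathbb Ee^{\mathcal E/2}\le e^{Cn\log n}$. By Markov's inequality, $\mathcal E\le Cn\log n$ with probability at least $1-e^{-n}$.

On this event, use $t^2/(s^2+t^2)=t\int_0^\infty e^{-t\omega}\cos(\omega s)\,d\omega$ and Cauchy–Schwarz. For every $t\ge\tau$,
$$\Big|\int\frac{t^2}{s^2+t^2}\,d\sigma\Big|\le\frac{t\sqrt{\mathcal E}}{2t-\eta}\le C\sqrt{n\log n}=o(n\tau^{2/3}).$$
The integral of $t^2/(s^2+t^2)$ against $\varphi$ is at most $\frac32t^{2/3}$. At $t=\tau$ it is at least $\frac12\int_0^\tau\varphi\ge\frac35\tau^{2/3}$. Now (5) follows from $1_{\{s\le t\}}\le2t^2/(s^2+t^2)$ and $(s+\tau)^2\le2(s^2+\tau^2)$. $\square$

#### A.3.2 THE LOG-CONCAVE DISTRIBUTION

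Given $M$, draw $y\sim\mathcal N(0,B)$ in $\mathbb R^n$, where $B=(M+\tau)^{-\alpha}$. The joint law $\nu$ of $(M,y)$ has density proportional to $e^{-V}$, with
$$V(M,y)=\Phi(M)+\tfrac12y^TB^{-1}y-\tfrac\alpha2\log\det(M+\tau).$$
Define
$$K=\Big\{(M,y):\ 0\prec M\prec I,\quad y^T(M+t)^{2\alpha-1}y\le96\,n\,t^{\alpha-1/3}\ \text{ for all }t\ge\tau\Big\}.$$
Taking $t=1$ shows that $|y|\le14\sqrt n$ on $K$.

**Lemma 10** (Convexity). *The set $K$ is convex, and $V$ is convex on $K$.*

Proof: For $0<\gamma<1$,
$$(M+t)^{-\gamma}=\frac{\sin\pi\gamma}\pi\int_0^\infty s^{-\gamma}R_{t+s}\,ds.\tag{6}$$
The function $(M,y)\mapsto y^TR_ty=\sup_\xi\,[2\xi^Ty-\xi^T(M+t)\xi]$ is jointly convex. By (6) with $\gamma=1-2\alpha$, every constraint defining $K$ is convex.

Fix $(M,y)\in K$ and a direction $(E,h)$. Primes denote derivatives in this direction. The last term of $V$ is convex. With $z=B^{-1}y$, the middle term satisfies
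$$\big(\tfrac12y^TB^{-1}y\big)''=(h-B'z)^TB^{-1}(h-B'z)-\tfrac12z^TB''z\ \ge\ -\tfrac12z^TB''z .$$
We have $R_t''=2R_tER_tER_t$, and
$$z^TR_tER_tER_tz=\big|(R_t^{1/2}ER_t^{1/2})R_t^{1/2}z\big|^2\le Q(t)\;z^TR_tz .$$
For $t\ge\tau$, the definition of $K$ gives
$$z^TR_tz=y^T(M+\tau)^{2\alpha}R_t\,y\le y^T(M+t)^{2\alpha-1}y\le96\,n\,t^{\alpha-1/3}.$$
Now differentiate (6) twice, with $\gamma=\alpha$ and $t=\tau$, and use $\sin(\pi\alpha)/\pi\le\alpha$. Both $Q(t)$ and $t^{\alpha-1/3}$ are nonincreasing, so
$$\tfrac12z^TB''z\le96\,\alpha n\int_0^\infty s^{-\alpha}(\tau+s)^{\alpha-1/3}Q(\tau+s)\,ds\le\frac{2n}5\int_0^\infty s^{-1/3}Q(s)\,ds .$$
By Lemma 8, $V''\ge0$ at every point of the convex set $K$. $\square$

**Lemma 11** (Mass). *We have $\nu(K)\ge1/2$.*

Proof: Fix $M$ satisfying (5). In its eigenbasis, $y_a=(m_a+\tau)^{-\alpha/2}g_a$ with independent standard Gaussians $g_a$. The averages $j^{-1}\sum_{a\le j}g_a^2$ form a reverse martingale of mean $1$. By Doob's inequality, with probability at least $3/4$ they are all at most $4$. Assume this event.

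For $t\ge\tau$, let $\chi(s)=s^{-\alpha}\max(s,t)^{2\alpha-1}$, which is decreasing. Since $m_a+t\ge\max(m_a+\tau,t)$, summation by parts gives
$$y^T(M+t)^{2\alpha-1}y\le\sum_a\chi(m_a+\tau)\,g_a^2\le4\sum_a\chi(m_a+\tau).$$
By (5), $a\le4n(m_a+\tau)^{2/3}$. Hence
$$\sum_a\chi(m_a+\tau)\le\int_0^\infty\chi\Big(\big(\tfrac a{4n}\big)^{3/2}\Big)\,da=\frac{8n}3\Big(\frac1{2/3-\alpha}+\frac1{1/3-\alpha}\Big)t^{\alpha-1/3}\le24\,n\,t^{\alpha-1/3}.$$
So $(M,y)\in K$, and $\nu(K)\ge\frac34(1-e^{-n})\ge\frac12$. $\square$

Thus $\mu=\nu(\,\cdot\mid K)$ is log-concave, and $\mu\le2\nu$.

#### A.3.3 THE ROBUST CLASSIFIER

Let $e_1$ be the first coordinate vector and put $r=R_\tau e_1$. Define the event of small margin
$$\mathcal B=\big\{|\langle r,y\rangle|\le15\rho\,|r|\big\}.$$

**Lemma 12** (Margin). *We have $\nu(\mathcal B)\le C/\rho$.*

Proof: Condition on eigenvalues satisfying (5), and put $c_a=(m_a+\tau)^{-2}\le n$. By orthogonal invariance, $|r|^2$ has the law of $\sum_ac_ag_a^2/|g|^2$ for a standard Gaussian vector $g$. We know that $\sum_ac_a\ge n^{5/3}/4$. Chebyshev's inequality, applied to the numerator and the denominator, gives
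$$|r|^2\ge n^{2/3}/16\ge2/\tau$$
outside an event of probability $Cn^{-2/3}$.

Eigenvectors with $m_a>\sqrt\tau$ contribute at most $1/\tau$ to $|r|^2$. So at least half of $|r|^2$ comes from eigenvectors with $m_a\le\sqrt\tau$. On these, $B$ is at least $(2\sqrt\tau)^{-\alpha}\ge\rho^4/2$. Hence, given $M$, the variable $\langle r,y\rangle$ is Gaussian with variance $r^TBr\ge\rho^4|r|^2/4$. Its absolute value is at most $15\rho|r|$ with probability at most $C/\rho$. $\square$

**Proof of Theorem 5.** Take $n=\lfloor\sqrt k\rfloor$. Then $\kappa\ge n^2$, $n(n+1)/2\le q$ and $n\le d-q$.

*Step 1: a convex body.* Lemma 8 and the Brascamp–Lieb inequality give $\mathrm{Var}_\nu(\mathrm{tr}M)\le2$. Since $\mu\le2\nu$,
$$\mathbb E_\mu(\mathrm{tr}M-\mathbb E_\nu\mathrm{tr}M)^2\le4,\qquad\mu(\mathcal B)\le C/\rho .$$
Because $e^{-V}=\int e^{-b}1_{\{V\le b\}}\,db$, the law $\mu$ is a mixture of the uniform laws on the bounded convex sets $K_b=K\cap\{V\le b\}$ of positive volume. By Markov's inequality, one of these uniform laws satisfies
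$$\mathrm{Var}(\mathrm{tr}M)\le12,\qquad\mathbb P(\mathcal B)\le3C/\rho .$$
We work with this law from now on.

*Step 2: its covariance.* The set $K_b$ is invariant under $(M,y)\mapsto(OMO^T,Oy)$ for every orthogonal $O$, including $O=-I$. So $y$ is symmetric given $M$, the two are uncorrelated, and $\mathrm{Cov}(y)=s^2I$ with $0<s\le14$.

Conjugation acts irreducibly on traceless symmetric matrices. Hence $\mathrm{Cov}(M)$ is scalar on that subspace and on the multiples of $I$. On the first it is at most $2/n$, because $\|M\|_F^2\le n$. On the second it is $\mathrm{Var}(\mathrm{tr}M)/n\le12/n$. Put
$$u=\sqrt\kappa\;\mathrm{Cov}(M)^{-1/2}(M-\mathbb EM),\qquad v=y/s .$$
Append independent centered uniform coordinates, of variance $\kappa$ to $u$ and of variance $1$ to $v$, until the dimensions are $q$ and $d-q$. The result is uniform on a convex body and has the required covariance and symmetry.

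*Step 3: the classifier.* Regard $(M,y)$ as an affine function of $(u,v)\in\mathbb R^d$. Define $f=\mathrm{sgn}\langle(M+\tau)^{-1}e_1,y\rangle$, and use $\mathrm{sgn}\langle e_1,y\rangle$ where $M+\tau$ is singular. Since $y$ is symmetric given $u$, we have $\mathrm{Rel}(f)=1/2$.

A perturbation of $(u,v)$ of norm at most $\rho$ changes $(M,y)$ by some $(E,h)$ with
$$\|E\|\le\rho\sqrt{12/(\kappa n)}\le4\rho\,n^{-3/2}\le\tau/2,\qquad|h|\le14\rho .$$
So $\widetilde R=(M+E+\tau)^{-1}$ exists, $\|\widetilde R\|\le2\sqrt n$, and $\widetilde R=R_\tau-R_\tau E\widetilde R$. Using $|y+h|\le28\sqrt n$,
$$\big|\langle\widetilde Re_1,y+h\rangle-\langle r,y\rangle\big|\le|r|\big(|h|+\|E\|\,\|\widetilde R\|\,|y+h|\big)\le|r|\Big(14\rho+\frac{224\rho}{\sqrt n}\Big)\le15\rho\,|r| .$$
Outside $\mathcal B$ the sign cannot change. Hence $\mathrm{Adv}_\rho(f)\le C/\rho$. Finally, $\rho\ge k^{c}$ with $c=\alpha/40$ when $k$ is large, and $\mathrm{Adv}_\varepsilon$ is nondecreasing in $\varepsilon$. $\square$

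### A.4 CONSEQUENCES

**Proof of Corollary 6.** Apply Theorem 5 with $\kappa=d$ and $q=k=\lfloor d/2\rfloor$, and normalize $|\theta(u)|=1$. A point with $|\langle\theta(u),v\rangle|<k^c$ can be attacked, so this event has probability at most $Ck^{-c}$. By Markov's inequality, its conditional probability given $u$ is at most $1/2$, except on a set of $u$ of probability $2Ck^{-c}$. For all other $u$, symmetry gives
$$\mathrm{Var}\big(\langle\theta(u),v\rangle\mid u\big)\ge k^{2c}/2\ge d^c .$$
Dividing $u$ by $\sqrt\kappa$ makes the body isotropic and leaves the conditional laws of $v$ unchanged. $\square$

**Proof of Corollary 7.** If $\kappa_d=d^{o(1)}$, Theorem 4 gives
$$\varepsilon_*(d,\kappa_d)^2\le4\exp\Big(C\sqrt{\log d\cdot\log(2\kappa_d\log d)}\Big)=d^{o(1)}.$$
Otherwise, $\kappa_d\ge d^{a}$ along a subsequence, for some $a\in(0,1)$. Theorem 5 with $q=\lfloor d/2\rfloor$ then gives $\varepsilon_*(d,\kappa_d)\ge d^{ac}$ for all large $d$ in that subsequence. $\square$
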